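\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IV}{\vec V}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\leff}{\lambda_{\mathrm{eff}}}

\begin{document}

\title{The Exact Error Exponent of Regular Packet Streams\\ over Long Erasure Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stream of packets that must each cross $r=\lceil\alpha N\rceil$ erasure links within $N$ time steps, where $\alpha$ is below the information velocity. The links are independent and memoryless, have finitely many possible erasure probabilities, and are loaded below capacity. Domanovitz, Philosof, and Khina found the error exponent of in-order retransmission for Bernoulli arrivals, and stated that it is the same for deterministic and for all stationary ergodic arrivals. We show that it depends on the arrival process, and we determine it for every regular process, meaning one whose interarrival times have a suitably smooth limiting Laplace transform. This class includes renewal, deterministic, and finite-state Markov-modulated arrivals. We also prove that no code over the packet alphabet has a larger exponent, even if every node knows all arrival times and erasures in advance. For renewal arrivals and links of a fixed type, we find the failure probability of in-order retransmission up to a factor $1+o(1)$, and we prove that such codes can lower it by at most a constant factor.
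\end{abstract}

\section{Introduction}
\label{s:intro}

In vehicle platoons and sensor chains, a packet passes through many relays and is useful only if it meets a deadline. Two quantities govern such a system. The first is the number of links that can be crossed reliably per time step, called the information velocity (IV) \cite{HPS}. The second is the error exponent (EE), the rate at which the probability of missing the deadline decays at lower speeds.

Domanovitz, Philosof, and Khina \cite{DPK} studied both quantities for erasure links with acknowledgments and in-order retransmission (ARQ). For erasure probability $p$ and Bernoulli arrivals of rate $\lambda$, they showed that the IV is $\IV=1-p/(1-\lambda)$ and that the EE at speed $\alpha<\IV$ is the binary divergence $\mathbb D(\alpha\|\IV)$. They also bounded the failure probability to within a constant factor, and found the IV and EE of heterogeneous links. Their analysis of streams uses Burke's theorem, by which the delays of a packet at different links are independent. This independence is not available for other arrivals. Corollary~IV.4 of \cite{DPK} nevertheless asserts the same EE for deterministic and stationary ergodic arrivals, because the output of a long cascade converges weakly to a Bernoulli process. Weak convergence does not control exponentially rare events, and we will see that this assertion about the EE is incorrect.

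Later work on the IV has treated binary symmetric links \cite{LS}, Gaussian links with feedback \cite{DKPK}, erasure links without feedback \cite{CW}, and general discrete memoryless links \cite{Scarlett}. The characterizations in \cite{CW,Scarlett} concern one message of sublinear length. For a constant-rate stream over a single erasure link, Sahai \cite{Sahai} proved that ARQ has the best delay exponent of any code. For a fixed number of queues in series, Ganesh \cite{Ganesh} found the decay rate of the delay tail, and Ciucu and Mehri \cite{CM} derived polynomial--exponential bounds.

Long series of queues are described by last-passage percolation \cite{GW}, which leads to laws of large numbers for stationary inputs \cite{BBM}. When all packets are present initially, the upper-tail rate is known \cite{Johansson,EJ}, as are precise asymptotics for identical geometric servers \cite{BCMS}. Upper-tail rates with general initial data are known for the related KPZ equation \cite{GL}. We know of no earlier determination of the steady-state EE for non-Bernoulli arrivals when the number of links grows linearly with the deadline.

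In this work we prove the following, for stable cascades and speeds below the IV.
\begin{itemize}
\item \textit{Error exponent.} For every regular arrival process (Sec.~\ref{s:model}), the EE is a one-dimensional maximum in which $\lambda$ is replaced by an effective arrival rate. It is also the optimal EE over all codes on the packet alphabet (Th.~\ref{thm:EE}). Among renewal processes, only the Bernoulli process has the EE curve of \cite{DPK} (Cor.~\ref{cor:compare}).
\item \textit{Exact asymptotics.} For every renewal arrival process and every fixed type of links, we find the failure probability of ARQ, including its prefactor (Th.~\ref{thm:sharp}).
\item \textit{Optimality up to a constant.} In the same setting, coding, reordering, and dropping packets can together gain only a constant factor over ARQ (Th.~\ref{thm:const}).
\end{itemize}

Several of our tools are borrowed. The change of measure in Lemma~\ref{lem:moments} is that of \cite{Rains,EJS}, and the difference-operator calculation there follows the method of \cite{BC}. Resampling a line ensemble to study its upper tail is the approach of \cite{GH}. The effective rate is a relative of the effective bandwidth \cite{Chang}. Our converse starts from Sahai's idea of examining a block of packets between its first arrival and its last deadline \cite{Sahai}. It is also related to the fact that coding does not speed up a single batch on a line with feedback \cite{DDHE}.

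Sec.~\ref{s:model} defines the model. Sec.~\ref{s:batch} analyzes a single batch of packets, and Sec.~\ref{s:stream} uses this analysis to prove the three results above. Sec.~\ref{s:numeric} evaluates the formulas, Sec.~\ref{s:ext} compares arrival processes, and Sec.~\ref{s:disc} discusses the limits of the results.

\subsection{Notation}

Logarithms are natural, and $[r]=\{1,\dots,r\}$. The law $\Geo(w)$ gives mass $(1-w)w^j$ to $j=0,1,\dots$, and its mean is $\mu(w)=w/(1-w)$. The centered normal density of variance $v$ is $\varphi_v$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $r$ and may change between lines.

\section{Communication Setup}
\label{s:model}

\textit{Source Stream.} Packet $i\in\Z$ reaches node $1$ at time $A_i\in\Z$, with at most one arrival per slot. Let $\xi_i=A_i-A_{i-1}-1\ge0$. We call the stream \emph{regular with rate} $\lambda\in(0,1)$ if, for every $x>1$, the limit
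\begin{equation}
\psi(x)=\lim_{m\to\infty}\big(\E\,x^{-(\xi_{i+1}+\dots+\xi_{i+m})}\big)^{1/m}
\label{eq:psi}
\end{equation}
exists uniformly in $i$, the function $\psi$ is positive and differentiable on $(1,\infty)$, and $\log\psi(x)/\log x\to-(1-\lambda)/\lambda$ as $x\downarrow1$. We set $\psi(1)=1$. Note that $\log\psi(e^\theta)$ is convex and nonincreasing in $\theta$.

A \emph{renewal} stream has i.i.d., possibly constant, interarrival times of mean $1/\lambda$. It is regular, with $\psi(x)=\E x^{-\xi_1}$. The deterministic stream $A_i=\lfloor i/\lambda\rfloor$ is regular, with $\psi(x)=x^{-(1-\lambda)/\lambda}$. So are Bernoulli arrivals modulated by a finite irreducible Markov chain, for which $\psi(x)$ is a Perron root.

\textit{Cascade of Erasure Links.} Link $k\in[r]$ joins node $k$ to node $k+1$. It erases each slot with probability $p_k$, independently of the other slots, the other links, and the arrivals. The $p_k$ take values in $\{P(1),\dots,P(S)\}\subset(0,1)$, whose maximum is $\pmax$. We assume $\lambda<1-\pmax$. Let $Q$ be a probability vector on $[S]$ with positive entries. Following \cite{DPK}, we consider two settings.
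\begin{itemize}
\item \emph{Fixed type:} the fraction of links with $p_k=P(s)$ tends to $Q(s)$. Homogeneous links are the case $S=1$.
\item \emph{Probabilistic:} the $p_k$ are drawn once, i.i.d.\ according to $Q$, and probabilities are averaged over this draw.
\end{itemize}

\textit{Departure Process.} Under ARQ, packet $i$ crosses link $k$ in slot $B_{i,k}$. This is the first unerased slot of link $k$ strictly after $\max(B_{i-1,k},B_{i,k-1})$, where $B_{i,0}=A_i$. A system \emph{started with packet} $i_0$ ignores all earlier packets. The steady state is the increasing limit as $i_0\to-\infty$, and its arrive-failure probability is
\[
P_e(N)=\sup_i\Pr(B_{i,r}>A_i+N).
\]

\textit{General Codes.} The packet contents $X_i$ are i.i.d.\ uniform on an alphabet of size $q\ge2$, and each link accepts one symbol of this alphabet per slot. The \emph{state} consists of all arrival times, all erasures, and any shared randomness. It is independent of the contents, and every node knows it in advance. In slot $t$, node $1$ sends a function of the state and of the packets with $A_i<t$. A relay sends a function of the state and of the symbols it received before slot $t$. Feedback would add nothing, since a node can compute everything that happens downstream. Node $r+1$ forms $\hat X_i$ from the state and the symbols it received through slot $A_i+N$. Define
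\[
P_e^*(N)=\inf_{\text{codes}}\ \sup_i\Pr(\hat X_i\ne X_i).
\]
ARQ is such a code, so $P_e^*(N)\le P_e(N)$.

\textit{Goal.} We seek the behavior of $P_e(N)$ and $P_e^*(N)$ for $r=\lceil\alpha N\rceil$ and
\begin{equation}
0<\alpha<\IV=\Big(\sum_{s=1}^S Q(s)\frac{1-\lambda}{1-\lambda-P(s)}\Big)^{-1},
\label{eq:V}
\end{equation}
where $\IV$ is the IV of \cite{DPK}. We write $n=N-r$.

\section{Single-Batch Transmission}
\label{s:batch}

In this section the $p_k$ are deterministic. In a system started with packet $1$, write
\begin{equation}
B_{j,k}=\max(B_{j-1,k},B_{j,k-1})+1+\omega_{j,k}.
\label{eq:rec}
\end{equation}
Since the links are memoryless, the weights $\omega_{j,k}$ are independent, have laws $\Geo(p_k)$, and are independent of the arrivals. A \emph{path} is a sequence of cells $(j,k)$ in which each step increases one coordinate by one. Let $G(l,i)$ be the largest total weight of a path from $(l,1)$ to $(i,r)$, and let $G_m=G(1,m)$. By \eqref{eq:rec}, a batch of $m$ packets present at time $0$ is delivered at time $G_m+m+r-1$ \cite{GW}.

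We use four known facts.
\begin{itemize}
\item[(F1)] \emph{The RSK correspondence and Greene's theorem} \cite[Ch.~7 and App.~1]{Stanley}, \cite{Johansson}. The weights determine partitions $\emptyset=\nu^0\prec\nu^1\prec\nu^2\prec\cdots$ with at most $r$ parts, where $\rho\prec\rho'$ means $\rho'_1\ge\rho_1\ge\rho'_2\ge\rho_2\ge\cdots$. Here $\nu^m_1=G_m$, and $\nu^m_1+\nu^m_2$ is the largest weight of a union of two paths in $[m]\times[r]$. Each such chain $(\rho^1,\dots,\rho^m)$ has probability $\mathsf s_{\rho^m}(p_1,\dots,p_r)\prod_k(1-p_k)^m$, where $\mathsf s_\rho$ is the Schur polynomial. In particular, the law of $(G_m)_{m\ge1}$ is symmetric in the $p_k$.
\item[(F2)] The mass function of $G_m$ is log-concave \cite[Th.~5]{BKM}.
\item[(F3)] Suppose integer variables $X_r$ have log-concave mass functions and $(X_r-c_r)/\sqrt r$ converges in law to a normal variable with density $f$. Then $\sup_t|\sqrt r\Pr(X_r=t)-f((t-c_r)/\sqrt r)|\to0$ \cite{Bender}.
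\item[(F4)] \emph{The BK inequality} \cite{BK}. The probability that two increasing events of finitely many weights are certified by disjoint sets of cells is at most the product of their probabilities. (To reduce to the Bernoulli case, represent each weight as a run of independent bits.)
\end{itemize}

\subsection{Exponential Moments}

For $\pmax<a<b<1$, put $x=b/a$ and
\begin{align}
\Gamma_m(w)&=m\mu(w)+\sum_{k=1}^r\mu(p_k/w),\nonumber\\
\Phi_m(a,b)&=\Big(\frac{1-a}{1-b}\Big)^m\prod_{k=1}^r\frac{1-p_k/b}{1-p_k/a}=\exp\int_a^b\Gamma_m(w)\frac{dw}{w}.
\label{eq:Phi}
\end{align}
The function $\Gamma_m$ is strictly convex in $\log w$. Define
\[
\Delta=\mu(b)-\mu(a),\qquad v_+=b\,\Gamma_m'(b),\qquad v_-=-a\,\Gamma_m'(a),\qquad
m^*=\sum_{k=1}^r\frac{(1-a)(1-b)p_k}{(a-p_k)(b-p_k)}.
\]
Then $\Gamma_m(b)-\Gamma_m(a)=(m-m^*)\Delta$.

Let $T_m=\sum_{j\le m}U_j-\sum_{k\le r}U_k'$, where the summands are independent and have generating functions proportional to $\frac{1-az}{1-bz}$ and $\frac{1-zp_k/b}{1-zp_k/a}$, respectively. Both series have positive coefficients. Since $\E z^{T_m}=\Phi_m(az,bz)/\Phi_m(a,b)$, the variable $T_m$ has mean $(m-m^*)\Delta$ and variance $v_++v_-$.

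\begin{lem}
\label{lem:moments}
Write $\Phi_m=\Phi_m(a,b)$. For integers $m\ge1$ and $j,t\ge0$, and for $1\le y\le x$,
\begin{gather}
\E\big[x^{G_m}y^{G_{m+j}-G_m}\big]\le\Phi_m\Big(\frac{1-a}{1-ay}\Big)^j,\label{eq:two}\\
0\le\Phi_m\Pr(T_m=0)-\frac{x-1}{x}\,\E x^{G_m}\le\E x^{\nu_2^m},\label{eq:CT}\\
\Pr(\nu_2^m\ge t)\le(2t+1)\big(x^{-t}\Phi_m\big)^2.\label{eq:row2}
\end{gather}
\end{lem}

\begin{IEEEproof}
Add independent weights with law $\Geo(a)$ at the cells $(j,0)$ and law $\Geo(p_k/a)$ at the cells $(0,k)$, for $j,k\ge1$. Give $(0,0)$ weight zero. Let $H_j\ge G_j$ be the largest weight of a path from $(0,0)$ to $(j,r)$.

We first recall why the increments $H_j-H_{j-1}$ are i.i.d.\ $\Geo(a)$. A cell of weight $\omega$ in row $k$ maps the incoming horizontal and vertical increments $(I,I')$ of the passage time to $(\omega+(I-I')^+,\,\omega+(I'-I)^+)$. If $I$ and $I'$ are independent with laws $\Geo(a)$ and $\Geo(p_k/a)$, then $\min(I,I')$ has law $\Geo(p_k)$ and is independent of $I-I'$. The outgoing pair therefore has the same law as the incoming pair. Induction along each row proves the claim.

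Now change the law at $(0,k)$ to $\Geo(p_k/b)$, and denote the new expectation by $\E'$. The density of the old law with respect to the new one is $x^{H_0}\prod_k\frac{1-p_k/a}{1-p_k/b}$. Hence
\[
\E'\big[(x/y)^{H_m}y^{H_{m+j}}\big]=\prod_k\frac{1-p_k/b}{1-p_k/a}\cdot\E\big[x^{H_m-H_0}y^{H_{m+j}-H_m}\big]=\Phi_m\Big(\frac{1-a}{1-ay}\Big)^j.
\]
Since $x/y\ge1$ and $y\ge1$, this proves \eqref{eq:two}.

For \eqref{eq:CT}, suppose first that the $p_k$ are distinct. The formula for $\mathsf s_\rho$ as a ratio of alternants gives
\[
\sum_k\prod_{l\ne k}\frac{xp_k-p_l}{p_k-p_l}\,\mathsf s_\rho(p_1,\dots,xp_k,\dots,p_r)=\mathsf s_\rho(p_1,\dots,p_r)\sum_{j=1}^rx^{\rho_j+r-j}.
\]
Sum this identity over the chains in (F1), with $\rho=\rho^m$. Since $xp_k<1$, we obtain
\[
\E\sum_{j=1}^rx^{\nu^m_j+r-j}=\sum_k\Big(\frac{1-p_k}{1-xp_k}\Big)^m\prod_{l\ne k}\frac{xp_k-p_l}{p_k-p_l}.
\]
Taking residues at $0$ and at the $p_k$ now shows that
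\[
\Phi_m\Pr(T_m=0)=\oint_{|w|=a}\Phi_m(w,xw)\frac{dw}{2\pi\mathrm i\,w}=x^{-r}+(x-1)\sum_{j=1}^rx^{-j}\,\E x^{\nu_j^m}.
\]
By continuity, this also holds when some $p_k$ coincide. The term $j=1$ is $\frac{x-1}{x}\E x^{G_m}$. The remaining coefficients, including $x^{-r}$, sum to $1/x$. This proves \eqref{eq:CT}.

Finally, if $\nu_2^m\ge t$, some union of two paths has weight at least $2t$. For some $s\in\{0,\dots,2t\}$, the events $\{G_m\ge s\}$ and $\{G_m\ge2t-s\}$ are then certified by disjoint sets of cells. Now \eqref{eq:row2} follows from (F4), Markov's inequality, and \eqref{eq:two} with $j=0$.
\end{IEEEproof}

\subsection{Local Behavior of a Late Batch}

Let $r\to\infty$ in the fixed-type setting. Call a sequence of triples $(a,b,m)$ \emph{matched} if $(a,b)$ converges to a point of $\{\pmax<a<b<1\}$ and $m=m^*+O(\sqrt r)$. Along such a sequence $m\asymp r$, and $\Gamma_m/r$ converges to a strictly convex function of $\log w$ that takes equal values at the limits of $a$ and $b$. Hence $v_+/r$ and $v_-/r$ have positive limits, and by \eqref{eq:Phi},
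\begin{equation}
x^{-\Gamma_m(b)}\Phi_m=e^{-rJ+o(r)}\quad\text{for some }J>0.
\label{eq:J}
\end{equation}
The next two theorems hold along every matched sequence, so they hold uniformly over ranges such as $|m-m^*|\le C\sqrt r$. The first is a local estimate for heterogeneous links; see \cite{BCMS} for precise tail asymptotics in the homogeneous case.

\begin{thm}
\label{thm:local}
Along a matched sequence, uniformly in $t\in\Z$,
\[
\Pr(G_m=t)=\frac{x^{1-t}\,\Phi_m}{x-1}\Big[\varphi_{v_+}\big(t-\Gamma_m(b)\big)\,\varphi_{v_-}\big(t-\Gamma_m(a)\big)+o(1/r)\Big].
\]
\end{thm}

\begin{IEEEproof}
Put $t_0=\Gamma_m(b)$ and $t_1=t_0-\delta r$, where $\delta>0$ satisfies $\delta\log x<J/2$. For small $\epsilon>0$, on the event $\{\nu_2^m<t_1\}$ we have $x^{\nu_2^m}\le e^{\epsilon t_1}(xe^{-\epsilon})^{G_m}$. By \eqref{eq:two}, \eqref{eq:row2}, and \eqref{eq:J},
\[
\E x^{\nu_2^m}\le e^{\epsilon t_1}\Phi_m(a,be^{-\epsilon})+\Phi_m^2\sum_{t\ge t_1}(2t+1)x^{-t}
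\le\Phi_m\big(e^{-\epsilon\delta r+O(\epsilon^2r)}+e^{-rJ/2+o(r)}\big).
\]
For a small fixed $\epsilon$, this is at most $\Phi_me^{-cr}$.

The summands of $T_m$ have finitely many laws. These laws converge, have uniformly exponential tails, and charge consecutive integers in the limit. The classical lattice local limit theorem therefore applies to $T_m$, and \eqref{eq:CT} yields
\[
\E x^{G_m}\sim\frac{x\,\Phi_m}{x-1}\,\varphi_{v_++v_-}\big(\Gamma_m(b)-\Gamma_m(a)\big).
\]
Fix a real $s$ and replace $b$ by $be^{s/\sqrt r}$. The new sequence is still matched, so Taylor expansion of \eqref{eq:Phi} gives
\begin{align*}
\E\big[x^{G_m}e^{s(G_m-t_0)/\sqrt r}\big]
&\sim\frac{x\,\Phi_m}{x-1}\,e^{s^2v_+/(2r)}\,\varphi_{v_++v_-}\big(\Gamma_m(b)-\Gamma_m(a)+sv_+/\sqrt r\big)\\
&=\frac{x\,\Phi_m}{x-1}\int e^{s(t-t_0)/\sqrt r}\,\varphi_{v_+}\big(t-\Gamma_m(b)\big)\varphi_{v_-}\big(t-\Gamma_m(a)\big)\,dt.
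\end{align*}
It suffices to consider subsequences along which $(m-m^*)/\sqrt r$ converges. Tilt the law of $G_m$ by $x^{G_m}$. By the last display, $(G_m-t_0)/\sqrt r$ converges under this law to a normal variable, whose density is the limit of the rescaled and normalized product of the two Gaussians. Tilting preserves log-concavity, so (F2) and (F3) complete the proof.
\end{IEEEproof}

We next describe the packets that follow a late one.

\begin{thm}
\label{thm:after}
Along a matched sequence, let $t=\Gamma_m(b)+O(\sqrt r)$ be an integer. Conditioned on $G_m=t$, the increments $(G_{m+j}-G_{m+j-1})_{j\ge1}$ converge in finite-dimensional distributions to i.i.d.\ $\Geo(\lim a)$ variables. Moreover, for each $\epsilon>0$,
\begin{equation}
\lim_{h\to\infty}\limsup_{r\to\infty}\Pr\big(\exists j\ge h:\ G_{m+j}-t>j(\mu(a)+\epsilon)\ \big|\ G_m=t\big)=0.
\label{eq:tight}
\end{equation}
\end{thm}

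\begin{IEEEproof}
Let $\beta=x^{-t}\Phi_m=e^{-rJ+o(r)}$. By Th.~\ref{thm:local},
\begin{equation}
\Pr(G_m=t)\asymp\frac{\beta}{r},\qquad\frac{\Pr(G_{m+1}=t)}{\Pr(G_m=t)}=\frac{1-a}{1-b}+o(1).
\label{eq:ratio}
\end{equation}
Fix a small $\epsilon>0$. Put $K=\lceil r^{1/4}\rceil$ and $t'=t-\lceil K(\mu(b)-\epsilon)\rceil$. By \eqref{eq:row2}, and by \eqref{eq:two} with Markov's inequality,
\begin{align}
\Pr(\nu_2^{m+K}\ge t')&\le\beta^2e^{O(K)},\label{eq:n1}\\
\Pr\big(G_m=t,\ \exists j\ge K:\ G_{m+j}-t>j(\mu(a)+\epsilon)\big)&\le\beta\sum_{j\ge K}\Big[y^{-\mu(a)-\epsilon}\frac{1-a}{1-ay}\Big]^j,\label{eq:n2}\\
\Pr(G_{m+1}=t,\ G_{m+1-K}\ge t')&\le C\beta\Big[(x/y)^{\mu(b)-\epsilon}\frac{1-b}{1-ay}\Big]^K.\label{eq:n3}
\end{align}
Take $y$ slightly above $1$ in \eqref{eq:n2} and slightly below $x$ in \eqref{eq:n3}. Both brackets are then at most $1-c$. All three probabilities are thus $o(\beta/r)$, and so remain negligible after conditioning on $G_m=t$ or on $G_{m+1}=t$.

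By (F1), the chain $(\nu^1,\dots,\nu^{m+K})$ is uniformly distributed given its last partition. On $\{\nu_2^{m+K}<t'\}$, the second row places no constraint on first-row values that are at least $t'$. We use this observation twice.

First, condition on $G_{m+1}=t$ and on the complements of the events in \eqref{eq:n1} and \eqref{eq:n3}. Let $K'<K$ be the number of indices $l\le m$ with $G_l\ge t'$. Given $K'$ and all other coordinates of the chain, these values form a uniform nondecreasing sequence in $[t',t]$. Hence $G_m=t$ has conditional probability $K'/(K'+t-t')\le1/(1+\mu(b)-\epsilon)$. Since $\epsilon$ is arbitrary, $\Pr(G_m=t\mid G_{m+1}=t)\le1-b+o(1)$. By \eqref{eq:ratio},
\begin{equation}
\Pr(G_{m+1}=t\mid G_m=t)\le1-a+o(1)=\frac1{1+\mu(a)}+o(1).
\label{eq:zero}
\end{equation}

Second, condition on $G_m=t$, on $\nu_2^{m+K}<t'$, and on $d=G_{m+K}-t$. The $K$ increments are then uniform over the $\binom{d+K-1}{K-1}$ nonnegative compositions of $d$. The first one vanishes with probability $(K-1)/(K-1+d)$. By \eqref{eq:n2}, $d/K\le\mu(a)+o(1)$ in probability given $G_m=t$. Together with \eqref{eq:zero}, this forces $d/K-\mu(a)\to0$ in probability.

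The first $h$ parts take prescribed values of sum $s$ with probability
\[
\binom{d-s+K-h-1}{K-h-1}\Big/\binom{d+K-1}{K-1}=(1-a)^ha^s+o(1),
\]
which proves the first claim. For $d=O(K)$, the parts are exchangeable and have bounded variance. Their covariances are nonpositive because their sum is fixed. Their running averages form a reverse martingale, so by Doob's inequality the probability that some average of length $j\in[h,K]$ exceeds $d/K+\epsilon/2$ is at most $C/(h\epsilon^2)$. The range $j\ge K$ is covered by \eqref{eq:n2}. This proves \eqref{eq:tight}.
\end{IEEEproof}

\section{Positive Arrival Rate}
\label{s:stream}

In the system started with packet $1$, the recursion \eqref{eq:rec} gives
\[
B_{i,r}-A_i-r=W_i:=\max_{1\le l\le i}Y(l,i),\qquad Y(l,i):=G(l,i)-(\xi_{l+1}+\dots+\xi_i).
\]
Rotate the array of weights by $180^\circ$, use the symmetry in (F1), and let the starting index tend to $-\infty$. In steady state this yields
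\begin{equation}
\Pr(B_{i,r}>A_i+N)=\Pr\Big(\sup_{m\ge1}Y_m>n\Big),\qquad Y_m=G_m-Z_{m-1},
\label{eq:sup}
\end{equation}
where $Z_m=\xi_i+\dots+\xi_{i-m+1}$ is independent of $(G_j)_{j\ge1}$.

The next lemma shows that whenever ARQ is late, every code is likely to err.

\begin{lem}
\label{lem:cut}
Fix a state for which $W_i>n$. There is an $l$ with $Y(l,i)=W_i$ such that, given this state, every code errs on at least one of the packets $l,\dots,i$ with probability at least $1/2$.
\end{lem}

\begin{IEEEproof}
Starting at $(i,r)$, repeatedly step to a cell that attains the maximum in \eqref{eq:rec}, until a cell $(l,0)$ is reached. Then $Y(l,i)=W_i$. The steps define indices $l=j_0\le j_1\le\dots\le j_r=i$ such that the path occupies the cells $j_{k-1},\dots,j_k$ of row $k$. Let $t_k=B_{j_k,k}$, so that $t_0=A_l$ and $t_r>A_i+N$.

The times $B_{j_{k-1},k},\dots,B_{j_k,k}$ are the consecutive unerased slots of link $k$ after $t_{k-1}$. Thus link $k$ has exactly $j_k-j_{k-1}$ unerased slots strictly between $t_{k-1}$ and $t_k$. Call the symbols that the code sends in these slots \emph{cut symbols}. There are $i-l$ of them in total.

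Fix the contents of all packets other than $l,\dots,i$. We claim that the cut symbols determine everything that node $k+1$ receives before slot $t_k$. The transmissions of node $k$ through slot $t_{k-1}$ are determined: for $k=1$ they cannot depend on packets $l,\dots,i$, and for $k>1$ this is the induction hypothesis. Every other symbol that node $k+1$ receives before $t_k$ is a cut symbol. This proves the claim.

It follows that $(\hat X_l,\dots,\hat X_i)$ takes at most $q^{i-l}$ values, while $(X_l,\dots,X_i)$ is uniform on $q^{i-l+1}$ values. They agree with probability at most $1/q$.
\end{IEEEproof}

\subsection{Regular Arrival Processes}

For $x=e^\theta>1$, define the \emph{effective arrival rate} and two associated parameters by
\begin{equation}
\leff(x)=\frac{(x-1)\psi(x)}{x-\psi(x)},\qquad b=1-\leff(x),\qquad a=\frac bx.
\label{eq:leff}
\end{equation}
Thus $\leff(x)$ is the rate of the Bernoulli stream that has the same value of $\psi(x)$, and $\leff(1+)=\lambda$. We have $0<a<b<1$ and $\psi(x)=(1-b)/(1-a)$.

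Put $\eta=-d\log\psi/d\theta$ and $\kappa=-d\log a/d\theta$. Differentiating the last identity gives $\kappa\Delta=\mu(b)-\eta$. The function $s\mapsto\log\psi(e^s)+\log\frac{1-a}{1-ae^s}$ is strictly convex on $[0,\theta]$ and vanishes at both ends. Its derivatives at the ends show that
\begin{equation}
\mu(a)<\frac{1-\lambda}{\lambda},\qquad\kappa\Delta=\mu(b)-\eta>0.
\label{eq:drift}
\end{equation}
So $a$ decreases strictly from $1-\lambda$ to $0$, and it equals $\pmax$ at a unique point $\theta_{\max}$. For $0<\theta<\theta_{\max}$, define
\[
\ell_p(\theta)=\log\frac{1-\leff(e^\theta)-p}{1-\leff(e^\theta)-pe^\theta},\qquad L_r=\sum_{k=1}^r\ell_{p_k},\qquad
L=\begin{cases}\sum_sQ(s)\,\ell_{P(s)},&\text{fixed type},\\[2pt]\log\sum_sQ(s)\,e^{\ell_{P(s)}},&\text{probabilistic}.\end{cases}
\]
The purpose of the choice \eqref{eq:leff} is that, for every $m$,
\begin{equation}
\psi(x)^m\,\Phi_m(a,b)=e^{L_r(\theta)}.
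\label{eq:balance}
\end{equation}

\begin{thm}
\label{thm:EE}
Consider a regular stream of rate $\lambda<1-\pmax$, in either link setting. For $r=\lceil\alpha N\rceil$ with $0<\alpha<\IV$,
\begin{equation}
\lim_{N\to\infty}-\frac1N\log P_e(N)=\lim_{N\to\infty}-\frac1N\log P_e^*(N)=E(\alpha):=\max_{0<\theta<\theta_{\max}}\big\{(1-\alpha)\theta-\alpha L(\theta)\big\},
\label{eq:EE}
\end{equation}
and $E(\alpha)>0$.
\end{thm}

\begin{IEEEproof}
Let $F(\theta)$ be the expression in braces. It is continuously differentiable, since a differentiable convex function is. Also $F(\theta)/\theta\to1-\alpha/\IV>0$ as $\theta\downarrow0$, and $F(\theta)\to-\infty$ as $\theta\uparrow\theta_{\max}$. So the maximum is attained and is positive.

We start with the upper bound on $P_e$. Fix $\theta$ and $w\in(\pmax,a)$. By \eqref{eq:sup}, the union bound, and \eqref{eq:two}, for given $p_1,\dots,p_r$,
\[
\Pr(B_{i,r}>A_i+N)\le x^{-n}\prod_k\frac{1-p_k/(xw)}{1-p_k/w}\ \sum_{m\ge1}\Big(\frac{1-w}{1-xw}\Big)^m\E x^{-Z_{m-1}}.
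\]
Since $w<a$, we have $\psi(x)\frac{1-w}{1-xw}<1$. By \eqref{eq:psi}, the sum is bounded by a constant that does not depend on $i$, $r$, or $N$. In the probabilistic setting, average over the $p_k$. Letting $N\to\infty$ and then $w\uparrow a$ gives $\limsup\frac1N\log P_e(N)\le-F(\theta)$.

We turn to the lower bound on $P_e^*$. Fix $\theta$ with $F'(\theta)<0$, and consider first the fixed-type setting. Take $m=\lceil m^*\rceil$ and $Y=Y(1,m)$. By \eqref{eq:psi}, \eqref{eq:two}, and \eqref{eq:balance},
\begin{equation}
\E e^{\theta'Y}\le e^{rL(\theta')+o(N)}\quad\text{for every }\theta'\in(0,\theta_{\max}).
\label{eq:mgf}
\end{equation}
At $\theta'=\theta$ the reverse inequality also holds, by Th.~\ref{thm:local} with $t=\lfloor\Gamma_m(b)\rfloor$.

In the probabilistic setting, \eqref{eq:mgf} follows by averaging. For the reverse inequality, retain one sequence of types that converges to $Q_\theta(s)\propto Q(s)e^{\ell_{P(s)}(\theta)}$, and compute $m^*$ for these types. They have probability $e^{-r\mathbb D(Q_\theta\|Q)+o(r)}$, and $\sum_sQ_\theta(s)\ell_{P(s)}(\theta)-\mathbb D(Q_\theta\|Q)=L(\theta)$. So \eqref{eq:mgf} is again an equality at $\theta$.

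Tilt the law of $Y$ by $e^{\theta Y}$. Chernoff's bound, with \eqref{eq:mgf} at $\theta'$ on either side of $\theta$, shows that $Y/N\to\alpha L'(\theta)$ in probability under the tilted law. This limit exceeds $1-\alpha$ because $F'(\theta)<0$. Undoing the tilt gives
\[
\Pr(Y>n)\ge e^{-N\alpha(\theta L'(\theta)-L(\theta))-o(N)}=e^{-N(F(\theta)-\theta F'(\theta))-o(N)}.
\]
By Lemma~\ref{lem:cut} with $i=m$ and the union bound, $P_e^*(N)\ge\Pr(Y>n)/(2m)$. Let $\theta^*$ be the largest maximizer of $F$. By the mean value theorem there are points $\theta\downarrow\theta^*$ with $F'(\theta)<0$. Along them $F(\theta)-\theta F'(\theta)\to E(\alpha)$. Since $P_e^*\le P_e$, the proof is complete.
\end{IEEEproof}

\begin{remark}
For Bernoulli arrivals $\leff\equiv\lambda$, and \eqref{eq:EE} reduces to the exponents of \cite[Cor.~IV.1]{DPK}.
\end{remark}

\subsection{IID Interarrival Times}

Assume now that the stream is renewal. Let $\widetilde\Pr$ denote the law under which each $\xi_j$ is tilted by $x^{-\xi_j}/\psi(x)$. Under this law $\xi_j$ has mean $\eta$, variance $\sigma^2=d^2\log\psi/d\theta^2$, and an exponential tail.

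Differentiate the logarithm of \eqref{eq:balance} twice with $m$ held fixed, using \eqref{eq:Phi}, and then set $m=m^*$. Since $\Gamma_{m^*}(a)=\Gamma_{m^*}(b)$, we get
\begin{equation}
L_r'=\Gamma_{m^*}(b)-m^*\eta,\qquad L_r''=(1-\kappa)^2v_++\kappa^2v_-+m^*\sigma^2.
\label{eq:derivs}
\end{equation}
Here $v_\pm$ are evaluated at $m^*$, and they are positive by the strict convexity of $\Gamma_{m^*}$. Taking $r=1$ shows that each $\ell_p$ is strictly convex. In the fixed-type setting, $F$ therefore has a unique maximizer $\theta^*$. For large $N$ the equation $L_r'(\theta)=n$ has a unique solution $\theta_N$, and $\theta_N\to\theta^*$.

\begin{thm}
\label{thm:sharp}
Consider a renewal stream of rate $\lambda<1-\pmax$ in the fixed-type setting. For all $r$ and $N$, and all $\theta\in(0,\theta_{\max})$,
\begin{equation}
P_e(N)\le\frac{\exp\{L_r(\theta)-(N-r)\theta\}}{(e^\theta-1)\,\psi(e^\theta)\,(1-\psi(e^\theta))}.
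\label{eq:UB}
\end{equation}
For $r=\lceil\alpha N\rceil$ with $0<\alpha<\IV$, as $N\to\infty$,
\begin{equation}
P_e(N)\sim\frac{\kappa(\theta_N)}{(e^{\theta_N}-1)\sqrt{2\pi L_r''(\theta_N)}}\,\exp\{L_r(\theta_N)-(N-r)\theta_N\}.
\label{eq:sharp}
\end{equation}
\end{thm}

\begin{IEEEproof}
Write $\psi=\psi(x)$ and $\Omega=x^{-n}e^{L_r(\theta)}$. By \eqref{eq:CT} and \eqref{eq:balance},
\[
\Pr(Y_m>n)\le x^{-n-1}\psi^{m-1}\,\E x^{G_m}\le\frac{\Omega}{(x-1)\psi}\Pr(T_m=0).
\]
The walk $U_1+\dots+U_m$ is nondecreasing, and each step is zero with probability $\psi$. Its expected number of visits to any point is thus at most $1/(1-\psi)$. Summing over $m$ proves \eqref{eq:UB}.

From now on $\theta=\theta_N$. We prove \eqref{eq:sharp} by splitting \eqref{eq:sup} according to the last $m$ with $Y_m>n$. The bound just proved shows that there are almost surely finitely many such $m$.

\textit{Step 1: Localization.} Let $g(s)=\log[\psi^m\Phi_m(ae^s,be^s)]$ on a small fixed interval around $0$. Then $g(0)=L_r(\theta)$ and $g'(0)=(m-m^*)\Delta$. Also $g''(s)\asymp m+r$, since it is the variance of $T_m$ at the shifted parameters. Hence
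\[
\min g\le L_r(\theta)-c\,\frac{(m-m^*)^2}{m+r}.
\]
By \eqref{eq:two}, $\Pr(Y_m>n)\le Cx^{-n}e^{\min g}$. Call $m$ \emph{central} if $|m-m^*|\le r^{2/3}$. It follows that
\begin{equation}
\sum_{m\text{ not central}}\Pr(Y_m>n)\le\Omega\,e^{-cr^{1/3}}.
\label{eq:noncentral}
\end{equation}
For central $m$, the minimizer $s$ of $g$ satisfies $s=O(r^{-1/3})$ and $g'(s)=0$. So $(ae^s,be^s,m)$ is matched. Let $\mathcal A_{m,u,z}=\{Y_m=n+u,\ Z_{m-1}=z\}$ for $u\ge1$. Th.~\ref{thm:local}, applied at the shifted parameters, gives
\begin{equation}
\Pr(\mathcal A_{m,u,z})\le\frac{C\Omega}{r}\,x^{-u}\,e^{-c(m-m^*)^2/r}\,\widetilde\Pr(Z_{m-1}=z).
\label{eq:dom}
\end{equation}
Call $(m,u,z)$ \emph{typical} if $|m-m^*|\le C_0\sqrt r$, $u\le C_0$, and $|z-m\eta|\le C_0\sqrt r$. By \eqref{eq:noncentral} and \eqref{eq:dom}, the sum of $\Pr(\mathcal A_{m,u,z})$ over all triples is $O(\Omega/\sqrt r)$. By the same bounds and Chebyshev's inequality, the atypical triples contribute an arbitrarily small multiple of $\Omega/\sqrt r$ once $C_0$ is large.

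\textit{Step 2: The probability of not returning.} For a typical triple, put $t=n+u+z$, $\zeta=z-m\eta$, and $s=(m-m^*)\Delta$. By \eqref{eq:drift}, \eqref{eq:derivs}, and $L_r'(\theta)=n$,
\begin{equation}
t-\Gamma_m(b)=u+\zeta-\kappa s,\qquad t-\Gamma_m(a)=u+\zeta+(1-\kappa)s.
\label{eq:center}
\end{equation}
Both quantities are $O(\sqrt r)$, so Th.~\ref{thm:after} applies on $\mathcal A_{m,u,z}=\{G_m=t,\ Z_{m-1}=z\}$. The interarrival times that enter $Y_{m+j}-Y_m$ are independent of this event.

Given $\mathcal A_{m,u,z}$, the process $(Y_{m+j}-Y_m)_{j\ge0}$ therefore converges in finite-dimensional distributions to a random walk $(R_j)$. Its steps are $\Geo(\lim a)$ variables minus independent copies of $\xi_1$, and its drift is negative by \eqref{eq:drift}. By \eqref{eq:tight} and the strong law for the $\xi_j$, for every constant $C_1$,
\begin{equation}
\lim_{h\to\infty}\limsup_{N\to\infty}\ \max_{\text{typical}}\Pr\big(\exists j>h:\ Y_{m+j}-Y_m>-C_1\ \big|\ \mathcal A_{m,u,z}\big)=0.
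\label{eq:escape}
\end{equation}
So the conditional probability that $m$ is the last index with $Y_m>n$ tends, uniformly over typical triples, to $\chi_u=\Pr(R_j\le-u\text{ for all }j\ge1)$.

\textit{Step 3: Summation over $m$ and $z$.} By Th.~\ref{thm:local}, \eqref{eq:balance}, and \eqref{eq:center}, for typical triples,
\[
\Pr(\mathcal A_{m,u,z})=\frac{x^{1-u}\,\Omega}{(x-1)\psi}\,\widetilde\Pr(Z_{m-1}=z)\Big[\varphi_{v_+}(\zeta-\kappa s)\,\varphi_{v_-}\big(\zeta+(1-\kappa)s\big)+o(1/r)\Big].
\]
Under $\widetilde\Pr$, the variable $\zeta/\sqrt r$ is asymptotically centered normal, with variance $\lim m^*\sigma^2/r$, which may be zero. The sum over $m$ is a Riemann sum in $s$ with mesh $\Delta$. The map $(\zeta,s)\mapsto(\zeta-\kappa s,\ \zeta+(1-\kappa)s)$ has determinant one, and so
\[
\int\varphi_{v_+}(\zeta-\kappa s)\,\varphi_{v_-}\big(\zeta+(1-\kappa)s\big)\,ds=\varphi_{(1-\kappa)^2v_++\kappa^2v_-}(\zeta).
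\]
By \eqref{eq:derivs}, the average of this over a centered normal $\zeta$ of variance $m^*\sigma^2$ is $(2\pi L_r'')^{-1/2}$. Letting $N\to\infty$ and then $C_0\to\infty$, we obtain
\begin{equation}
P_e(N)=\frac{x\,\Omega}{(x-1)\,\psi\,\Delta\sqrt{2\pi L_r''}}\Big(\sum_{u\ge1}x^{-u}\chi_u+o(1)\Big).
\label{eq:almost}
\end{equation}

\textit{Step 4: The constant.} In this step all parameters take their limiting values. We have $\E x^{R_1}=\psi\frac{1-a}{1-b}=1$. Let $\widehat\Pr$ be the law under which each step is tilted by $x^{\text{step}}$. The steps are then $\Geo(b)$ variables minus tilted copies of $\xi_1$, with mean $\kappa\Delta>0$. By memorylessness, the overshoot at the first passage to a level $v+1\ge1$ has law $\Geo(b)$. Hence
\[
\Pr\Big(\sup_jR_j>v\Big)=x^{-v-1}\frac{1-b}{1-a}=x^{-v-1}\psi.
\]
Splitting the same event at the last visit above $v$ shows that its probability also equals
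\[
\sum_{u\ge1}\chi_u\,x^{-v-u}\sum_j\widehat\Pr(R_j=v+u).
\]
By the lattice renewal theorem, the inner sum is bounded and tends to $1/(\kappa\Delta)$ as $v\to\infty$. Thus $\sum_ux^{-u}\chi_u=\psi\kappa\Delta/x$. Substituting this in \eqref{eq:almost} proves \eqref{eq:sharp}.
\end{IEEEproof}

\begin{remark}
For Bernoulli arrivals $\kappa=1$, and \eqref{eq:sharp} is the Bahadur--Rao formula \cite{BR} for a sum of independent geometric delays. For other renewal streams the same formula holds with $\leff$ in place of $\lambda$ and the additional factor $\kappa=1+x\leff'(x)/(1-\leff(x))$.
\end{remark}

The union bound in the proof of Th.~\ref{thm:EE} loses a factor of order $N$. We now remove this loss by showing that a late packet is typically followed by only a bounded number of other late packets.

\begin{thm}
\label{thm:const}
Consider a renewal stream of rate $\lambda<1-\pmax$ in the fixed-type setting, and let $r=\lceil\alpha N\rceil$ with $0<\alpha<\IV$. There is a constant $c>0$, independent of $N$ and of the alphabet size $q$, such that for all large $N$,
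\[
c\,P_e(N)\le P_e^*(N)\le P_e(N).
\]
\end{thm}

\begin{IEEEproof}
We keep the notation of the previous proof, so that $P_e=P_e(N)\asymp\Omega/\sqrt r$. Start ARQ with packet $1$, and put $M=\lceil2m^*\rceil$. All estimates below are uniform in $i>M$.

Call a pair $(l,i)$ central if $i-l+1$ is central. Call $i$ \emph{marked} if $W_i>n$ and every $l$ with $Y(l,i)>n$ gives a central pair. By \eqref{eq:sup} and \eqref{eq:noncentral}, $\Pr(i\text{ is marked})\sim P_e$. For a constant $h$ to be chosen, call a marked $i$ \emph{terminal} if no $i'\in(i+h,i+M]$ is marked.

Suppose $i$ is marked but not terminal. Then there are central pairs $(l,i)$ and $(l',i')$ with $i+h<i'\le i+M$, $Y(l,i)>n$, and $Y(l',i')>n$. Choose a maximizing path for each pair. If the two paths share a cell, exchanging their final segments gives
\[
Y(l,i')+Y(l',i)\ge Y(l,i)+Y(l',i'),
\]
since the arrival terms on the two sides agree. In that case $Y(l,i')-Y(l,i)>n-W_i$. For any $C_1$, at least one of the following events therefore occurs:
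\begin{enumerate}
\item $W_i>n+C_1$;
\item some central pair $(l,i)$ has $Y(l,i)>n$ and $Y(l,i+j)-Y(l,i)>-C_1$ for some $j>h$;
\item for two central pairs as above, $Y(l,i)>n$ and $Y(l',i')>n$ are certified by disjoint paths.
\end{enumerate}
By \eqref{eq:noncentral} and \eqref{eq:dom}, the first event has probability at most $(Cx^{-C_1}+o(1))P_e$. Fix $C_1$ so that this is at most $P_e/8$ for large $N$.

For fixed $l$, the process $(Y(l,l+m-1))_{m\ge1}$ has the law of $(Y_m)_{m\ge1}$. Take a union bound over $l$. Then choose $C_0$ by Step~1 and $h$ by \eqref{eq:escape}, so that the second event has probability at most $P_e/8$ for large $N$.

For the third event, fix one of the $O(r^3)$ choices of $(l,l',i')$. Put $m=i-l+1$ and $Z=\xi_{l+1}+\dots+\xi_i$, and define $m'$ and $Z'$ similarly. Apply (F4) and \eqref{eq:two} conditionally on the arrivals. The probability in question is at most
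\begin{equation}
\E\Big[x^{-n-Z}\Phi_m\min\big\{1,\,x^{-n-Z'}\Phi_{m'}\big\}\Big]=\frac\Omega\psi\,\E''\min\big\{1,\,x^{-n-Z'}\Phi_{m'}\big\},
\label{eq:disjoint}
\end{equation}
where $\E''$ tilts only $\xi_{l+1},\dots,\xi_i$. Under this law, $Z'$ is a sum of $m'-1$ independent nonnegative variables. Each has either the tilted law, of mean $\eta$, or the original law, of mean at least $\eta$. By Chernoff's bound, for each $\delta>0$ we have $Z'\ge m^*\eta-\delta r$ except with probability $e^{-cr}$. On that event, \eqref{eq:derivs} gives $n+Z'\ge\Gamma_{m^*}(b)-\delta r$, and \eqref{eq:J} gives
\[
x^{-n-Z'}\Phi_{m'}\le e^{-r(J-\delta\theta)+o(r)}.
\]
For small $\delta$, \eqref{eq:disjoint} is therefore at most $\Omega e^{-cr}$. So the third event has probability $o(P_e)$.

We conclude that $\Pr(i\text{ is terminal})\ge P_e/2$ for large $N$. Being terminal is a property of the state. For a terminal $i$, the pair supplied by Lemma~\ref{lem:cut} is central. Given the state, any code thus makes at least $1/2$ errors on average among the packets in the window $(i-M,i]$. Two terminal indices with overlapping windows differ by at most $h$, so each packet lies in at most $h+1$ such windows. For every $I>M$,
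\[
(h+1)\sum_{j=1}^I\Pr(\hat X_j\ne X_j)\ge\frac12\sum_{i=M+1}^I\Pr(i\text{ is terminal})\ge\frac{(I-M)P_e}{4}.
\]
Dividing by $I$ and letting $I\to\infty$ gives $P_e^*(N)\ge P_e/(4h+4)$.
\end{IEEEproof}

\section{Numerical Results}
\label{s:numeric}

We evaluate \eqref{eq:EE} for the three arrival processes of rate $1/2$ that are simulated in \cite{DPK}. We take homogeneous links with $p=0.01$, so that $\IV=0.98$, and set $\alpha=0.96$.

For one arrival every other slot, $\leff(x)=1/(1+x)$. Hence
\[
\ell_p=\log\frac{1-p-p/x}{1-p-px},\qquad\kappa=\frac{x}{1+x}.
\]
The Gilbert--Elliott process has two states, with arrival probabilities $0.45$ and $1$ and exit probabilities $0.01$ and $0.1$. Its $\psi(x)$ is the value for which the transition matrix times $\mathrm{diag}(0.45/\psi+0.55/x,\ 1/\psi)$ has spectral radius one.

\begin{center}
\begin{tabular}{lccc}
\hline
Arrival process & Maximizing $x$ & $\leff(x)$ & $E(0.96)$\\
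\hline
Deterministic & $3.71$ & $0.21$ & $0.0184$\\
Bernoulli & $2.00$ & $0.50$ & $0.0079$\\
Gilbert--Elliott & $1.16$ & $0.62$ & $0.0018$\\
\hline
\end{tabular}
\end{center}

Corollary~IV.4 of \cite{DPK} would assign the middle exponent to all three processes. The true values differ by a factor of about ten. When $\alpha N$ is an integer, the prefactor of $e^{-NE}$ in \eqref{eq:sharp} is approximately $0.61/\sqrt N$ for deterministic arrivals and $1.95/\sqrt N$ for Bernoulli arrivals.

\section{Extensions and Related Settings}
\label{s:ext}

\subsection{Dependence on the Arrival Process}

Fix $\lambda$ and the links. Let $E_{\rm Ber}$ and $E_{\rm det}$ be the exponents \eqref{eq:EE} of the Bernoulli and deterministic streams.

\begin{cor}
\label{cor:compare}
The following hold in both link settings.
\begin{enumerate}
\item For each $\alpha\in(0,\IV)$, every regular stream has $E(\alpha)\le E_{\rm det}(\alpha)$. Moreover, $E_{\rm Ber}(\alpha)<E_{\rm det}(\alpha)$.
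\item A renewal stream has $E=E_{\rm Ber}$ on all of $(0,\IV)$ if and only if it is Bernoulli.
\end{enumerate}
In the fixed-type setting with integer $1/\lambda$, as $\alpha\uparrow\IV$,
\[
E_{\rm det}(\alpha)\asymp(\IV-\alpha)^{3/2},\qquad E_{\rm Ber}(\alpha)\asymp(\IV-\alpha)^2.
\]
\end{cor}

\begin{IEEEproof}
By convexity, $\psi(x)\ge x^{-(1-\lambda)/\lambda}$. Equality holds for the deterministic stream, and the inequality is strict for the Bernoulli stream. At fixed $x$, the rate $\leff$ is strictly increasing in $\psi$, and $\ell_p$ is strictly increasing in $\leff$. Lowering $\psi$ can also only increase $\theta_{\max}$. Since the maximum in \eqref{eq:EE} is attained, the first claim follows.

For a renewal stream, $L$ is convex by \eqref{eq:derivs}, and $E(\alpha)/\alpha$ is its Legendre transform at the slope $(1-\alpha)/\alpha$. These slopes cover $(L'(0+),\infty)$. So $E$ determines $L$, hence $\psi$ on an interval, and hence the law of $\xi_1$. This proves the second claim.

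For the last claim, apply \eqref{eq:derivs} with $r=1$ and let $\theta\downarrow0$. Then $m^*$ has a positive limit, and the second derivative of $\Gamma_{m^*}$ in $\log w$ is bounded above and away from zero near $w=1-\lambda$. Hence $v_\pm\asymp\theta$. For both streams $\leff$ is smooth at $x=1$, so $\kappa$ is bounded. Also $(1-\kappa)^2+\kappa^2\ge1/2$. Thus $L''\asymp\theta$ for the deterministic stream, where $\sigma=0$, and $L''\asymp1$ for the Bernoulli stream. Near zero, the concave function $F$ is therefore $(1-\alpha/\IV)\theta$ minus a term of order $\theta^3$ or $\theta^2$, respectively. Maximizing gives the two rates.
\end{IEEEproof}

\subsection{Stationary Ergodic Arrival Processes}

Ergodicity alone does not guarantee a positive exponent. Let $(\xi_i)$ be stationary and ergodic with
\[
\Pr(\xi_1=\dots=\xi_m=0)=e^{-o(m)}.
\]
This happens, for example, when the runs of zeros have independent lengths with a finite mean and a polynomial tail. Take $m=\lceil CN\rceil$ with $C$ large. Then $G_m\ge\sum_{j\le m}\omega_{j,1}>n$ with probability tending to one. Hence $\Pr(Y(1,m)>n)\ge e^{-o(N)}$, and Lemma~\ref{lem:cut} gives $P_e^*(N)\ge e^{-o(N)}$. For such a stream, every code has exponent zero at every speed.

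\section{Discussion}
\label{s:disc}

\subsection{In-Order Transmission}

The authors of \cite[Sec.~VII-C]{DPK} ask what better-informed relays could gain by reordering or dropping packets, and they exhibit a gain under overload. For stable cascades below the IV, Th.~\ref{thm:EE} shows that there is no gain in the exponent for regular streams. Th.~\ref{thm:const} limits the gain to a constant factor for renewal streams and fixed-type links. We have not determined the best such constant.

\subsection{Scope of the Converse}

Our converse takes the link alphabet to be the packet alphabet, and supplies all timing information for free. As Chen and Wang observe \cite{CW}, ARQ needs some way to recognize an idle predecessor, and knowledge of the state provides it. If idling is instead an extra link symbol that a code may use to carry data, the link has a larger capacity and Lemma~\ref{lem:cut} does not apply as stated.

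\subsection{Arrivals With Memory}

For Markov-modulated arrivals, and for the probabilistic link setting, we have determined only the exponent. For the former, the walk in Step~2 of the proof of Th.~\ref{thm:sharp} would have to be replaced by a Markov additive process. The prefactor in both cases remains open.

\end{document}
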